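# Negative Imaginary State Feedback Equivalence Is Undecidable for Systems with Two Bilinear Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether there is a test for state feedback equivalence to a nonlinear negative imaginary (NI) system with a positive definite $C^1$ storage function. We consider normal forms of relative degree at most two, with linear zero dynamics and no zero at the origin. If the internal dynamics contain one term that is bilinear in the internal state and an output entry, a matrix inequality decides the question. With two such terms, we prove that no algorithm decides it, even for weakly minimum phase systems of a fixed dimension. The same undecidability holds for local robust stabilization against nonlinear output strictly negative imaginary (OSNI) uncertainties of bounded static gain, where the controller is locally Lipschitz, possibly dynamic, and must provide a common region of attraction. An example shows that the linearization and the stability of all constant-output dynamics do not determine either property.

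**Keywords:** nonlinear negative imaginary systems, feedback equivalence, robust stabilization, undecidability, switched systems.

## 1. INTRODUCTION

Negative imaginary (NI) systems theory (Lanzon and Petersen, 2008) gives stability guarantees for structures with colocated force inputs and position outputs. The guarantees depend on static gains, and not on the frequencies or damping of the resonant modes. In the nonlinear theory (Ghallab et al., 2018), a system with input $u$ and output $y$ is NI if some storage function satisfies $\dot V\le u^T\dot y$. To use this theory for design, one needs to know which plants can be made NI by feedback.

For passivity, the corresponding question was answered by Byrnes et al. (1991). Under regularity assumptions, a plant is locally feedback equivalent to a passive system exactly when it has relative degree one and is weakly minimum phase. When the zero dynamics are linear, the second condition is a test on one matrix, however nonlinear the rest of the plant may be.

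Shi et al. (2021) obtained an NI counterpart for minimal linear systems, allowing relative degree two. Shi et al. (2022a) treated nonlinear normal forms with semidefinite storage functions, and assumed input-to-state stable internal dynamics for stabilization. The closest result to ours is that of Shi et al. (2022b). For internal dynamics $\dot z=A_0z+q(y)$ with $\det A_0\ne0$, they show that a positive definite storage function can be achieved exactly when $A_0$ is Lyapunov stable. More recently, Shi and Manchester (2026) studied how feedback reshapes the storage function of a system that is already NI.

These results suggest that a test should exist whenever the zero dynamics are linear. We show that it does not, and we locate the point at which tests cease to exist. Consider normal forms of relative degree at most two with internal dynamics
$$\dot z=(A_0+y_1A_1+y_2A_2)z+By,\qquad \det A_0\neq0,\tag{1}$$
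where the matrices are rational and $y_1,y_2$ are entries of $y$.

- If $A_2=0$, NI state feedback equivalence is decidable (Theorem 1). If also $(A_0,B)$ is controllable, it is equivalent to robust stabilizability against output strictly negative imaginary (OSNI) uncertainties (Theorem 3).
- If $A_2$ is unrestricted, both properties are undecidable (Theorems 2 and 4). This holds for every fixed number of outputs $p\ge2$, with $\dim z=4284$ and $A_0$ Lyapunov stable.

Here robust stabilization is local. The controller is locally Lipschitz and may be dynamic, the uncertainties have bounded static gain, and they must share a region of attraction (Definition 4).

The difference from passivity comes from the supply rate $u^T\dot y$. Holding the output at any constant value costs no energy, and moving it between small values costs little. The environment can therefore run a switched system inside the plant at almost no cost.

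Boundedness of switched linear systems is undecidable in discrete time (Blondel and Tsitsiklis, 2000; Blondel and Canterini, 2003) and in continuous time (Shevchenko et al., 2026). We borrow their ideas of restarting a computation after each word and of passing a vector between two registers. However, boundedness only provides a possibly nondifferentiable norm, whereas an NI storage function must be $C^1$ and its gradient enters the controller. We therefore give a new reduction whose stable instances have a Lyapunov function with Lipschitz gradient. Stability of polynomial vector fields is also undecidable (Korda, 2026), but that is not the source of the difficulty here, since our zero dynamics are linear and known to be stable.

Section 2 collects the definitions. Section 3 treats state feedback equivalence and Section 4 treats robust stabilization. Section 5 gives an example and Section 6 concludes.

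*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced norm, $e_1$ is the first coordinate vector, and $j=\sqrt{-1}$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ when taking gradients. A function is $C^{1,1}$ if its gradient is locally Lipschitz.

## 2. PRELIMINARIES

Consider a system $\dot x=F(x,u)$, $y=h(x)$, with $u,y\in\mathbb R^p$, $h\in C^1$, $F(0,0)=0$ and $h(0)=0$.

**Definition 1** (see Shi et al., 2022b). The system is *nonlinear NI* if there is a positive semidefinite $C^1$ storage function $V$ such that
$$\dot V\le u^T\dot y-\epsilon\|\dot y\|^2\quad\text{for all }x,u\tag{2}$$
holds with $\epsilon=0$. It is *nonlinear OSNI* if (2) holds with some $\epsilon>0$.

**Definition 2.** The system is *NI (OSNI) equivalent* if some feedback $u=\kappa(x)+v$, with $\kappa$ locally bounded, makes it nonlinear NI (OSNI) from $v$ to $y$ with a positive definite storage function.

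A matrix $A$ is *Lyapunov stable* if $\sup_{t\ge0}\|e^{tA}\|<\infty$.

We use two results on decidability. First, the truth of a first-order sentence over the reals, built from rational polynomial equations and inequalities, is decidable (Tarski, 1951).

Second, an instance of the *Post correspondence problem* (PCP) consists here of five pairs of words $(\omega_i,\omega_i')$ over $\{1,2\}$. It is *solvable* if $\omega_{i_1}\cdots\omega_{i_k}=\omega'_{i_1}\cdots\omega'_{i_k}$ for some nonempty sequence of indices. Solvability is undecidable (Neary, 2015).

## 3. DECIDABILITY OF NONLINEAR NI STATE FEEDBACK EQUIVALENCE

We consider the normal form
$$\begin{gathered}\dot z=f(z,y):=A(y)z+q(y),\\ \dot\xi_1=u_a,\qquad\dot\xi_2=\xi_3,\qquad\dot\xi_3=u_b,\qquad y=(\xi_1,\xi_2).\end{gathered}\tag{3}$$
Here $z\in\mathbb R^m$, $\xi_1\in\mathbb R^{p_1}$, $\xi_2,\xi_3\in\mathbb R^{p_2}$, $p=p_1+p_2$, $u=(u_a,u_b)$ and $x=(z,\xi_1,\xi_2,\xi_3)$. Either $p_1$ or $p_2$ may be zero. Throughout, $A$ and $q$ are smooth, $q(0)=0$, and $A_0=A(0)$ is nonsingular.

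### 3.1 A controller and an obstruction

The first lemma is the construction of Shi et al. (2022b), with a cutoff added.

**Lemma 1.** *Let $S\ge0$ be a $C^{1,1}$ function on $\mathbb R^m\times\{\|y\|<\delta\}$ such that $S(\cdot,0)$ is positive definite and $\nabla_zS^Tf\le0$. Let $K>0$, and let $\chi(y)\ge0$ be smooth, equal to one near zero, and compactly supported in $\{\|y\|<\delta\}$. Then (3) is OSNI equivalent, with*
$$V=\chi(y)S(z,y)+\tfrac K2\|y\|^2+\tfrac12\|\xi_3\|^2,\qquad u=v-\nabla_yV-(0,\xi_3).\tag{4}$$

**Proof.** The function $V$ is positive definite. Substituting $\nabla_yV=v-u-(0,\xi_3)$ gives
$$\dot V=\chi\nabla_zS^Tf+\nabla_yV^T\dot y+\xi_3^Tu_b=\chi\nabla_zS^Tf+v^T\dot y-\|\dot y\|^2.\qquad\blacksquare$$

**Definition 3.** The system (3) is *freely excitable* if there are $\rho_0>0$ and solutions $x^n$ on $[0,t_n]$, with continuous inputs $u^n$, such that
$$x^n(0)=0,\qquad\|x^n(t_n)\|\ge\rho_0,\qquad\sup_t\|u^n(t)\|+\int_0^{t_n}\|\dot y^n\|\,dt\to0.\tag{5}$$

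**Lemma 2.** *A freely excitable system is not NI equivalent.*

**Proof.** Suppose that $\kappa$ and $V$ exist. Stop $x^n$ when its norm first equals $\rho_0$. Up to that time, the inputs $v^n=u^n-\kappa(x^n)$ are uniformly bounded. Hence
$$0<\min_{\|x\|=\rho_0}V(x)\le\sup\|v^n\|\int\|\dot y^n\|\,dt\to0,$$
a contradiction. ∎

### 3.2 Dependence on one output entry

**Theorem 1.** *Suppose that $A=A(y_1)$ depends only on $y_1$ and is real analytic near zero. Then (3) is NI (OSNI) equivalent if and only if, for some $\delta>0$,*
$$\sup\{\|e^{tA(y_1)}\|:\ t\ge0,\ |y_1|\le\delta\}<\infty.\tag{6}$$
*This holds if and only if there are $\delta,c>0$ such that, for each $|y_1|\le\delta$, some symmetric $P$ satisfies*
$$I\le P\le cI,\qquad A(y_1)^TP+PA(y_1)\le0.\tag{7}$$
*In particular, the property is decidable when $A$ is a polynomial with rational coefficients.*

**Proof.** For small $y$, let $\alpha=z+A(y_1)^{-1}q(y)$. While $y$ is constant, $\dot\alpha=A(y_1)\alpha$.

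**Necessity.** Start with $\xi_3=0$ and choose $v$ so that $u=0$. Then $y$ is constant and $V$ is nonincreasing. Since $V$ is positive definite, there is $\delta>0$ such that $\|\alpha(0)\|,\|y\|\le\delta$ implies $\|\alpha(t)\|\le1$ for all $t\ge0$. This gives (6).

**Sufficiency.** We claim that every analytic complex matrix family $A(\tau)$ satisfying (6) has, near $\tau=0$, an analytic Hermitian $P(\tau)>0$ with $A^*P+PA\le0$. We use induction on the size, following the reduction process of Kato (1966, Chapter II).

Subtracting an imaginary scalar function times $I$ changes neither the hypothesis nor the conclusion. We may thus assume that $A(\tau)$ has real trace. If $A\equiv0$, take $P=I$. Otherwise write $A(\tau)=\tau^k\tilde A(\tau)$ with $k\ge0$ and $\tilde A(0)\ne0$. Letting $\tau\downarrow0$ in $e^{t\tilde A(\tau)}=e^{t\tau^{-k}A(\tau)}$ shows that $\tilde A(0)$ is Lyapunov stable. If $k$ is odd, letting $\tau\uparrow0$ shows the same for $-\tilde A(0)$.

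If $\tilde A(0)$ has at least two distinct eigenvalues, its spectral projections continue analytically and block diagonalize $\tilde A(\tau)$, hence $A(\tau)$. The blocks satisfy (6), so the induction hypothesis applies.

Otherwise the only eigenvalue of $\tilde A(0)$ is real. It is nonzero, because a Lyapunov stable nilpotent matrix vanishes. Hence it is negative and $k$ is even. A constant strict Lyapunov matrix for $\tilde A(0)$ then proves the claim.

For real $A$, replace $P$ by its real part. Lemma 1 applies to $S=\alpha^TP(y_1)\alpha$, so the system is OSNI equivalent.

The claim also shows that (6) implies (7), and the converse is immediate. For polynomial $A$, the condition involving (7) is a first-order sentence. ∎

For constant $A$, this recovers Theorem 1 of Shi et al. (2022b).

### 3.3 Dependence on two output entries

We first encode the PCP in a switched system.

**Lemma 3.** *From a PCP instance one can compute $F_1,\dots,F_8\in\mathbb Q^{14\times14}$ with the following properties.*

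*(a) If the instance is unsolvable, there is a positive definite $C^{1,1}$ function $N$, homogeneous of degree two, such that $\nabla N(\zeta)^TF_i\zeta\le0$ for all $\zeta$ and $i$.*

*(b) If it is solvable, some finite product $\Pi$ of matrices $e^{\tau F_i}$ with $\tau>0$ satisfies $\ell^T\Pi=\lambda\ell^T$, where $\lambda>1$, $\ell\in\mathbb R^{14}$ and $\ell^Te_1\ne0$.*

**Proof.** We begin with the standard matrix encoding of words, which goes back to Paterson (1970). Read words over $\{1,2\}$ as integers in base three, so that distinct words have distinct values. Appending the $i$th pair to two words with values $a,a'$ changes $(a,a')$ by an affine map. It therefore acts on $(1,a,a',a^2,aa',a'^2)$ by an integer matrix $M_i$.

Let $b$ be this vector at $a=a'=0$, and let $c$ represent the functional $1-(a-a')^2$. The instance is solvable exactly when
$$c^TM_{i_k}\cdots M_{i_1}b>0\quad\text{for some }k\ge1\text{ and }i_1,\dots,i_k.\tag{8}$$
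After positive rational rescaling, we may assume that $\|M_i\|,\|b\|,\|c\|\le\theta:=1/6$.

Write $\zeta=(s,\nu)$ with $s\in\mathbb R$ and $\nu=(\nu_1,\nu_2,r)\in\mathbb R^6\times\mathbb R^6\times\mathbb R$. Define the modes $\dot\zeta=F_i\zeta$ by
$$\begin{array}{lll}
i\le5:&\dot s=0,&\dot\nu=(-2\nu_1,\ -\nu_2+M_i\nu_1,\ -2r),\\
i=6:&\dot s=0,&\dot\nu=(-\nu_1+\theta\nu_2,\ -2\nu_2,\ -r+c^T\nu_2),\\
i=7:&\dot s=0,&\dot\nu=-\nu+s\,(b,0,0),\\
i=8:&\dot s=\theta r,&\dot\nu=-\nu+s\,(0,0,-\theta).
\end{array}\tag{9}$$
In each mode $\dot\nu=(R_i-\Lambda_i)\nu+sg_i$. Here $\Lambda_i$ multiplies each of the three blocks by $1$ or $2$, $R_i$ contains the off-diagonal blocks, $\|R_i\|\le1/2$, and $\|g_i\|\le\theta$.

*(a)* Let $C_2$ be the closed convex cone generated by the vectors $M_{i_k}\cdots M_{i_1}b$ with $k\ge1$. Let $C_1$ be the closed convex cone generated by $C_2$ and $b$, and put $C=C_1\times C_2\times(-\infty,0]$. Since (8) fails, $R_iC\subset C$ and $g_i\in C$ for every $i$.

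Let $\bar\nu$ be the projection of $\nu$ onto $C$, and let $d=\nu-\bar\nu$. The function $\|d\|^2$ has the Lipschitz gradient $2d$. Moreover, $d^T\nu'\le0$ for all $\nu'\in C$. Each block of $d$ is orthogonal to the corresponding block of $\bar\nu$, so $d^T\Lambda_i\bar\nu=0$.

For $s>0$, put $N_1=s^2+\|d\|^2$. In mode $i$,
$$\tfrac12\dot N_1=s\dot s+d^T(R_i-\Lambda_i)d+d^TR_i\bar\nu+s\,d^Tg_i\le s\dot s+s\,d^Tg_i .$$
The right side is nonpositive for $i\le7$. For $i=8$, it equals $\theta s(r-\max\{r,0\})\le0$. For $s<0$, put $N_1(\zeta)=N_1(-\zeta)$, which is also nonincreasing by linearity.

It remains to join the two halves. The function $N_2=4\|\nu\|^2$ satisfies
$$\dot N_2\le-4\|\nu\|^2+8\theta|s|\|\nu\|\le0\quad\text{whenever }\|\nu\|\ge|s|/3 .$$
Let $\varphi(t)$ equal $1$ on $[0,\frac12]$, $1+\frac12(t-\frac12)^2$ on $[\frac12,\frac32]$, and $t$ on $[\frac32,\infty)$. Define
$$N=N_1\,\varphi(N_2/N_1)\quad(s\ne0),\qquad N=N_2\quad(s=0).$$
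Since $s^2\le N_1\le s^2+\|\nu\|^2$, we have $N=N_2$ on $\{\|\nu\|\ge|s|\}$. Thus $N$ is positive definite and is $C^{1,1}$ away from zero. By homogeneity, it is $C^{1,1}$ everywhere.

The partial derivatives of $N$ with respect to $N_1$ and $N_2$ are $\varphi(t)-t\varphi'(t)$ and $\varphi'(t)$, where $t=N_2/N_1$. Both are nonnegative. The second is nonzero only when $\|\nu\|^2>s^2/8$, and there $\dot N_2\le0$. Hence $\dot N\le0$ in every mode.

*(b)* Run a mode for time $\tau$ and multiply the resulting $\nu$ by $e^\tau$. As $\tau\to\infty$, the result tends to
$$(0,\ \nu_2+M_i\nu_1,\ 0)\quad(i\le5),\qquad(\nu_1+\theta\nu_2,\ 0,\ r+c^T\nu_2)\quad(i=6).$$
Start at $\zeta=e_1$ and run mode 7, so that $\nu$ becomes a positive multiple of $(b,0,0)$. With the indices from (8), run the modes $i_1,6,\dots,i_k,6$, each for a sufficiently long time. The resulting state has $s=1$ and $r>0$. A short run of mode 8 then gives $s>1$.

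We have obtained a product $\Pi_0$ with $e_1^T\Pi_0e_1>1$. As $\tau\to\infty$, the matrix $e^{\tau F_1}\Pi_0$ tends to $e_1e_1^T\Pi_0$. This limit has the simple eigenvalue $e_1^T\Pi_0e_1$, with left eigenvector $\Pi_0^Te_1$. By continuity of simple eigenvalues and their eigenvectors, $\Pi=e^{\tau F_1}\Pi_0$ satisfies (b) for large $\tau$. ∎

Next, we place the eight modes on eight lines in the plane of $\hat y=(y_1,y_2)$. Define
$$G(\hat y)=\sum_{i=1}^8\Big(\prod_{\substack{1\le l\le8\\ l\ne i}}\frac{y_2-ly_1}{i-l}\Big)^2F_i-\|\hat y\|^{16}I=\sum_{14\le|\mu|\le16}G_\mu\hat y^\mu ,\tag{10}$$
where $\mu=(\mu_1,\mu_2)$ is a multi-index. Then $a^{-14}G(a,ia)\to F_i$ as $a\to0$.

To lower the degree, introduce a vector $\eta_\mu\in\mathbb R^{14}$ for each of the 153 multi-indices with $|\mu|\le16$. For $\mu\ne0$, choose an index $l(\mu)$ with $\mu_{l(\mu)}>0$, and let $\mu^-$ be $\mu$ with that entry decreased by one. The equations
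$$\dot\eta_0=\sum_{14\le|\mu|\le16}G_\mu\eta_\mu,\qquad\dot\eta_\mu=-\eta_\mu+y_{l(\mu)}\eta_{\mu^-}\quad(\mu\ne0)\tag{11}$$
have the form $\dot\eta=H(\hat y)\eta$, with $\eta_0$ listed first. The matrix $H$ has size 2142 and is affine in $\hat y$.

**Lemma 4.** *Near $\hat y=0$, there is an invertible real analytic matrix $T(\hat y)$ with $T(0)e_1=e_1$ such that*
$$THT^{-1}=\operatorname{diag}(X,D),\qquad X(\hat y)=G(\hat y)+O(\|\hat y\|^{28}),\qquad D(0)=-I.\tag{12}$$

**Proof.** By the implicit function theorem, the equation
$$X=\sum G_\mu\hat y^\mu(I+X)^{-|\mu|}$$
has an analytic solution with $X(0)=0$. The equation gives $X=O(\|\hat y\|^{14})$, and then $X-G=O(\|\hat y\|^{28})$.

For $\mu\ne0$, put $\tilde\eta_\mu=\eta_\mu-\hat y^\mu(I+X)^{-|\mu|}\eta_0$. Substitution in (11) shows that, for constant $\hat y$, the subspace $\tilde\eta=0$ is invariant and carries the dynamics $\dot\eta_0=X\eta_0$. Thus (11) becomes
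$$\dot\eta_0=X\eta_0+Y\tilde\eta,\qquad\dot{\tilde\eta}=D\tilde\eta,\qquad D(0)=-I.$$
The spectra of $X$ and $D$ are disjoint near zero, so $XZ-ZD=Y$ has an analytic solution $Z$. The map $T\eta=(\eta_0+Z\tilde\eta,\tilde\eta)$ has the stated properties. ∎

The plant associated with the PCP instance is (3) with the internal dynamics
$$\dot z=(jI+H(\hat y))z+By,\qquad z\in\mathbb C^{2142}\cong\mathbb R^{4284}.\tag{13}$$
Here $B$ is the $2142\times p$ matrix with ones on its main diagonal and zeros elsewhere. In real coordinates, (13) has the form (1) with rational matrices. By (12), $A_0$ is diagonalizable with eigenvalues $\pm j$ and $-1\pm j$.

**Theorem 2.** *Fix $p_1,p_2$ with $p\ge2$. The plant (3), (13) is NI (OSNI) equivalent if and only if the PCP instance is unsolvable. Consequently, NI (OSNI) equivalence is undecidable for systems (3) with internal dynamics (1), even when $m=4284$ and $A_0$ is Lyapunov stable.*

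**Proof. Sufficiency.** Suppose that the instance is unsolvable, and take $N$ from Lemma 3. For $\zeta\in\mathbb C^{14}$, let
$$\tilde N(\zeta)=\int_0^{2\pi}N(\operatorname{Re}(e^{j\phi}\zeta))\,d\phi .$$
This function is positive definite, $C^{1,1}$ and homogeneous of degree two. It is constant along $\dot\zeta=j\zeta$. Since the $F_i$ are real, it is nonincreasing along each $\dot\zeta=F_i\zeta$.

For small $y$ and any constant $L$, define
$$\begin{gathered}\alpha=(\alpha_1,\alpha_2)=T(\hat y)\big(z+A(y)^{-1}By\big),\\ V_1(\alpha)=\tilde N(\alpha_1)+\|\alpha_2\|^2,\qquad S=e^{Ly_1}V_1(\alpha).\end{gathered}\tag{14}$$
The constant $L$ will be used in Section 4. While $y$ is constant, $\dot\alpha_1=(jI+X)\alpha_1$ and $\dot\alpha_2=(jI+D)\alpha_2$. By (10) and (12),
$$\dot V_1\le-2\|\hat y\|^{16}\tilde N(\alpha_1)+O(\|\hat y\|^{28})\|\alpha_1\|^2-\|\alpha_2\|^2 .$$
Hence, for all $z$ and all sufficiently small $y$,
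$$\nabla_zS^Tf\le-e^{Ly_1}\big(\|\hat y\|^{16}\tilde N(\alpha_1)+\|\alpha_2\|^2\big).\tag{15}$$
By Lemma 1, the plant is OSNI equivalent.

**Necessity.** Suppose that the instance is solvable. By Lemma 2, it suffices to show that the plant is freely excitable. We prescribe smooth outputs, which determine the inputs through (3). Let $\Gamma z$ denote the first 14 entries of $T(0)z$. Then $\Gamma A_0=j\Gamma$ and $\Gamma e_1=e_1$.

Take a smooth nonzero $\beta\ge0$ supported in $(0,1)$, and apply $y=\varepsilon\beta(t)e_1$ from the zero state. Since $Be_1=e_1$ and $A_0e_1=je_1$,
$$z(1)=\varepsilon\Big(\int_0^1e^{j(1-t)}\beta(t)\,dt\Big)e_1+O(\varepsilon^2).$$
The integral has positive real part. Thus $\ell^T\Gamma z(1)\ne0$ for small $\varepsilon>0$.

For a factor $e^{\tau F_i}$ of $\Pi$, define an *excursion* of amplitude $a>0$ as follows. Move $y$ from zero to $a(1,i,0,\dots,0)$ in unit time, hold it there for time $\tau a^{-14}$, and return to zero in unit time. Both moves use fixed smooth profiles, constant near their endpoints and scaled by $a$. The input and the total variation of $y$ are then $O(a)$.

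During the moves, $\dot z=A_0z+O(a)(1+\|z\|)$. During the hold, (12) applies, $\tau a^{-14}X\to\tau F_i$, and $e^{tD}$ is uniformly bounded. Therefore, as $a\to0$, an excursion keeps bounded sets of states uniformly bounded, and it acts on them by
$$\Gamma z\mapsto e^{j\psi}e^{\tau F_i}\Gamma z+o(1),\qquad\psi=\tau a^{-14}+2 .$$

For a given $\varepsilon$, choose $k$ with $\lambda^k|\ell^T\Gamma z(1)|\ge2$, and perform the excursions corresponding to $\Pi^k$. Their number does not depend on $a$. For sufficiently small $a$, their input and total variation are at most $\varepsilon$, and the final state satisfies $|\ell^T\Gamma z|\ge1$. Letting $\varepsilon\to0$ gives (5). ∎

**Remark 1.** The linearization of every plant in Theorem 2 is NI equivalent, by Theorem 1. For $p\ge2142$ it is also controllable, since the columns of $B$ and $A_0B$ span $\mathbb R^{4284}$. When $p_2=0$, every such plant can be made globally passive. Indeed, write $\dot z=A_0z+\Phi(z)y$ and take $P>0$ with $A_0^TP+PA_0\le0$. The feedback $u=v-\Phi(z)^TPz$ gives passivity with storage function $\frac12z^TPz+\frac12\|y\|^2$.

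**Remark 2.** The necessity proof of Theorem 1 applies to any number of output entries. By the Kreiss matrix theorem (Kreiss, 1959), a uniform bound on $e^{tA}$, $t\ge0$, over a family of matrices is equivalent to solvability of (7) with a common $c$. Thus (7), imposed for all small $y$, is a decidable necessary condition for (1). It follows that the problem remains undecidable among plants that pass this test.

**Remark 3.** Solvable PCP instances can be enumerated, so unsolvable ones cannot. Hence no effective sequence of sufficient tests, such as a sum of squares hierarchy, recognizes all NI equivalent plants of the form (1).

If the storage function must be radially unbounded, undecidability also occurs for exponentially stable zero dynamics.

**Corollary 1.** *Let $p=2$, $m=14$ and $q=0$, and let $A(y)$ be a rational polynomial matrix of degree 16 with $A(0)$ Hurwitz. It is undecidable whether (3) is NI equivalent with a radially unbounded storage function.*

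**Proof.** Take $A(y)=G(y_1+1,y_2+1)$. Then $A(0)=F_1-256I$ is Hurwitz. If the instance is unsolvable, the calculation in Lemma 1 applies globally with $S=N(z)$ and $\chi\equiv1$.

If it is solvable, start from the state $x_0$ with $z=e_1$, $y=(-1,-1)$ and $\xi_3=0$. Excursions about this output act by $z\mapsto e^{\tau F_i}z+o(1)$, and $\|\Pi^ke_1\|\to\infty$. Thus every large sphere can be reached with arbitrarily small input and output variation. As in Lemma 2, each such sphere contains a point with $V\le V(x_0)+1$. So $V$ is not radially unbounded. ∎

## 4. DECIDABILITY OF STABILIZATION UNDER NONLINEAR OSNI UNCERTAINTIES

One might hope to avoid Theorem 2 by designing a robust controller in some other way. We now show that the stabilization problem is itself undecidable.

Replace the input of (3) by $u+w$, where $w$ is generated by the uncertainty
$$\dot x_\sigma=f_\sigma(x_\sigma,y),\qquad w=h_\sigma(x_\sigma).$$
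Here $f_\sigma$ is locally Lipschitz, $h_\sigma$ is $C^1$, and both vanish at the origin. For $\gamma>0$, let $\mathcal U_\gamma$ consist of all such OSNI systems, each with a positive definite, radially unbounded storage function $V_\sigma$, that satisfy the following conditions.

- **(U1)** $\|h_\sigma(x_\sigma)\|^2\le2\gamma V_\sigma(x_\sigma)$.
- **(U2)** Every bounded solution on $\mathbb R$ with constant $y$ and $w$ has $\|w\|\le\gamma\|y\|$, and has $x_\sigma=0$ if $y=0$.

These conditions express detectability and a static gain of at most $\gamma$. For example, they hold for every mode $\ddot w+c\dot w+\omega^2w=\gamma\omega^2y$ with $c,\omega>0$.

**Definition 4.** The system (3) is *$\gamma$-robustly stabilizable* if there are $\rho>0$ and a finite-dimensional controller
$$\dot x_c=f_c(\bar x),\qquad u=\kappa(\bar x),\qquad\bar x=(x,x_c),$$
with $f_c,\kappa$ locally Lipschitz and zero at the origin, that have the following property. For every member of $\mathcal U_\gamma$, the origin of the closed loop is asymptotically stable and attracts all initial states with $\|\bar x\|\le\rho$ and $V_\sigma(x_\sigma)\le\rho$. Static controllers are included.

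The next lemma uses the interconnection storage function of Shi et al. (2022b).

**Lemma 5.** *Let $S$ be as in Lemma 1 and let $K>\gamma$. Suppose that some neighborhood of $(z,y)=0$ has the following property:*

**(D)** *If a solution of $\dot z=f(z,y)$ stays in the neighborhood for all time, with $y$, $S$ and $\nabla_yS$ constant and $\|\nabla_yS+Ky\|\le\gamma\|y\|$, then $S=0$ along it.*

*Then (4) with $v=0$ is a $\gamma$-robustly stabilizing controller.*

**Proof.** Let $W=V+V_\sigma-w^Ty$ and $\vartheta=\sqrt{\gamma/K}<1$. By (U1), $|w^Ty|\le\vartheta(V+V_\sigma)$, so
$$(1-\vartheta)(V+V_\sigma)\le W\le(1+\vartheta)(V+V_\sigma).$$
Adding the two dissipation inequalities gives
$$\dot W\le\chi\nabla_zS^Tf-\|\dot y\|^2-\epsilon\|\dot w\|^2\le0 ,$$
where $\epsilon>0$ depends on the uncertainty. This proves stability. It also gives $\rho>0$, independent of the uncertainty, such that the solutions in Definition 4 are bounded and remain where $\chi=1$ and (D) applies.

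By LaSalle's principle, $y$, $w$ and $S$ are constant along solutions in the limit set. On these solutions $\xi_3=0$ and $w=\nabla_yS+Ky$. Conditions (U2) and (D) give $S=0$. Since $S\ge0$, it follows that $\nabla_yS=0$, and so $w=Ky$. Now (U2) gives $y=0$ and $x_\sigma=0$. Finally, $S(z,0)=0$ gives $z=0$. ∎

For the converse, we construct an uncertainty that sustains itself with energy drawn from the controlled plant. Related converse results for linear systems are due to Colgate and Hogan (1988) and Khong et al. (2023).

**Lemma 6.** *A freely excitable system is not $\gamma$-robustly stabilizable for any $\gamma>0$.*

**Proof.** Suppose that a controller and $\rho$ exist. Put $E_1=\rho/5$, and choose $\varepsilon\in(0,1]$ with $2\varepsilon\le E_1$ and $2\varepsilon^2\le\gamma E_1$. The class $\mathcal U_\gamma$ contains $\dot x_\sigma=-x_\sigma$, $w=0$, so the nominal closed loop is asymptotically stable.

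Choose $0<\delta\le\min\{\rho_0,\varepsilon/2\}$ such that the closed ball of radius $2\delta$ lies in the nominal region of attraction and $\|\kappa\|\le\varepsilon/2$ on it. Asymptotic stability implies stability under small persistent perturbations (Khalil, 2002, Chapter 9). Thus there is $\delta'>0$ such that inputs with $\sup\|w\|\le\delta'$ keep the response from zero in $\{\|\bar x\|<\delta\}$.

*Step 1: a pulse that extracts energy.* Drive the controller from $x_c=0$ by the solutions $x^n$ in (5), and stop when $\|\bar x^n\|$ first equals $\delta$. Then $\bar x^n$ is the closed-loop response to $w^n=u^n-\kappa(\bar x^n)$. Hence $\|w^n(\tau_n)\|>\delta'$ at some time $\tau_n$.

Along a subsequence, $\bar x^n(\tau_n)\to\bar x^*$. Since $u^n\to0$, we have $\kappa^*:=\kappa(\bar x^*)\ne0$. By (5) and the identity $\frac12\|\xi_3\|^2=\int u_b^T\dot\xi_2\,dt$, the point $\bar x^*$ has $y=0$ and $\xi_3=0$. Also, $\int_0^{\tau_n}|(w^n)^T\dot y^n|\,dt\to0$.

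From $\bar x^*$, apply the constant input $w=-\kappa^*/2$. Writing $\kappa^*=(\kappa_a^*,\kappa_b^*)$, we obtain
$$\int_0^tw^T\dot y\,dt=w^Ty(t)=\begin{cases}-\|\kappa_a^*\|^2t/4+o(t),&\kappa_a^*\ne0,\\-\|\kappa_b^*\|^2t^2/8+o(t^2),&\kappa_a^*=0.\end{cases}$$
This is negative for all small $t>0$. For large $n$, append a short fixed interval of this input to $w^n|_{[0,\tau_n]}$. Then approximate the result in $L^1$ by a smooth input with the same bound. By continuous dependence, we obtain a smooth $\bar w$, compactly supported in some $(0,T_0)$, whose response from zero satisfies
$$\|\bar w\|\le\varepsilon,\quad\|\bar x\|<2\delta,\quad\int_0^t\bar w^T\dot y\,dt<\varepsilon\quad(t\le T_0),\qquad\int_0^{T_0}\bar w^T\dot y\,dt<0 .$$

*Step 2: repetition.* Let
$$J(t)=\int_0^ty^T\dot{\bar w}\,dt=y(t)^T\bar w(t)-\int_0^t\bar w^T\dot y\,dt .$$
For the response from zero, $J>-2\varepsilon\ge-E_1$ and $J(T_0)>0$. Hence there are a closed ball $\mathcal B$ about zero and constants $\beta_0,\beta_1>0$ such that every response from $\mathcal B$ satisfies
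$$-E_1\le J(t)\le\beta_1,\qquad J(T_0)\ge\beta_0,\qquad\|\bar x(T_0)\|\le2\delta.\tag{16}$$
After $T_0$, the input is zero and $J$ is constant. Attraction is uniform on compact sets, so all these responses lie in $\mathcal B$ at some common time $T_1>T_0$. Extend $\bar w$ periodically with period $T_1$.

*Step 3: the uncertainty.* Write $x_\sigma=\sqrt E\,e^{2\pi j\phi/T_1}\in\mathbb C$ and let $V_\sigma=E$. Choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ such that

- $\chi_1=0$ on $[0,E_1]$, $\chi_1=1$ on $[2E_1,\infty)$, and $|\chi_1'|\le2/E_1$;
- $\chi_2=1$ on $[0,2E_1]$ and $\chi_2=0$ on $[3E_1,\infty)$.

Let $w=\chi_1(E)\bar w(\phi)$ and $\Psi=E-y^Tw$, with subscripts on $\Psi$ denoting partial derivatives. For $\mu>0$, define
$$\dot\phi=\Psi_E-\mu\chi_2(E)\Psi_\phi,\qquad\dot E=-\Psi_\phi-\mu E\Psi_E.\tag{17}$$
For $E\le E_1$ this is a damped linear oscillator, so the system is smooth at $x_\sigma=0$. For every input $y$,
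$$\dot V_\sigma-y^T\dot w=\Psi_E\dot E+\Psi_\phi\dot\phi=-\mu\big(E\Psi_E^2+\chi_2\Psi_\phi^2\big).\tag{18}$$
The derivative $\dot w=\chi_1'\bar w\dot E+\chi_1\bar w'\dot\phi$ vanishes for $E\le E_1$. Elsewhere its norm is at most a constant times $|\Psi_E|+\chi_2|\Psi_\phi|$, because $\chi_1'\ne0$ only where $E\le2E_1$ and $\chi_2=1$. Thus (18) proves that the system is OSNI.

Condition (U1) holds because $w=0$ for $E\le E_1$, while $\|w\|^2\le\varepsilon^2\le2\gamma E_1$ everywhere.

For (U2), consider a bounded solution with constant $y$ and $w$. If $y=0$, then $\dot E=-\mu E$, and boundedness on $\mathbb R$ forces $E=0$. If $w\ne0$, then $E>E_1$. Since (18) now equals $\dot\Psi$, LaSalle's principle gives a limit point with $\Psi_E=0$. At that point $1=\chi_1'y^T\bar w\le2\varepsilon\|y\|/E_1$. Therefore
$$\gamma\|y\|\ge\gamma E_1/(2\varepsilon)\ge\varepsilon\ge\|w\|.$$
Hence (17) belongs to $\mathcal U_\gamma$ for every $\mu>0$.

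*Step 4: a solution that does not converge.* While $E\ge3E_1$, we have $\dot\phi=1$, $w=\bar w(\phi)$ and $\dot E=y^T\dot w-\mu E$. Suppose that a period starts at $t=0$ with $\bar x\in\mathcal B$, $\phi=0$ and $E\ge5E_1$. As long as $E\ge3E_1$ during that period,
$$E(t)=e^{-\mu t}E(0)+J(t)-\mu\int_0^te^{-\mu(t-\tau)}J(\tau)\,d\tau\ge5E_1+J(t)-\mu T_1(5E_1+\beta_1).$$
Choose $\mu$ with $\mu T_1(5E_1+\beta_1)\le\min\{\beta_0,E_1/2\}$. By (16), $E$ stays above $3E_1$ throughout the period. The period ends with $\bar x\in\mathcal B$, $\phi=0$ modulo $T_1$, and $E\ge5E_1$.

By induction, the solution from $\bar x=0$, $\phi=0$, $E=\rho$ has $E\ge3E_1$ for all time. This contradicts Definition 4. ∎

**Theorem 3.** *Let $A$ be as in Theorem 1, and suppose that $(A_0,B)$ is controllable, where $B=\frac{\partial q}{\partial y}(0)$. For every $\gamma>0$, the system (3) is $\gamma$-robustly stabilizable if and only if it is NI equivalent.*

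**Proof. Sufficiency.** Take $S=\alpha^TP(y_1)\alpha$ from the proof of Theorem 1, and put $P_0=P(0)$. Near the origin,
$$\nabla_yS=2B^TA_0^{-T}P_0\alpha+O(\|y\|\|\alpha\|+\|\alpha\|^2).$$
Fix $K>\gamma$, and suppose that (D) fails in every neighborhood. Divide the offending solutions $\alpha$ by $\sqrt S$ and pass to a limit. This gives a solution of $\dot\alpha=A_0\alpha$ along which $\alpha^TP_0\alpha=1$ and $B^TA_0^{-T}P_0\alpha$ is constant.

Since $A_0^TP_0+P_0A_0\le0$, this matrix annihilates $\alpha(t)$. Thus $\psi=P_0\alpha$ satisfies $\dot\psi=-A_0^T\psi$. Differentiating the constant quantity gives $B^T\psi\equiv0$. Controllability forces $\psi=0$, a contradiction. Hence Lemma 5 applies.

**Necessity.** If (6) fails, there are $\tau_n\to0$, $\alpha_n\to0$ and $t_n\ge0$ with $\|e^{t_nA(\tau_n)}\alpha_n\|=1$. The linearization of (3) is controllable. By the inverse function theorem, each small state $x^*$ can therefore be reached from zero at time one, using a smooth input supported in $(0,1)$, with $u$ and $\dot y$ of order $\|x^*\|$.

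Steer in this way to $y=\tau_ne_1$, $\xi_3=0$, $\alpha=\alpha_n$, and then apply $u=0$ for time $t_n$. These solutions satisfy (5), so Lemma 6 applies. ∎

**Theorem 4.** *Fix $\gamma>0$ and $p_1,p_2$ with $p\ge2$. The plant (3), (13) is $\gamma$-robustly stabilizable if and only if the PCP instance is unsolvable, and in that case a static controller suffices. Consequently, $\gamma$-robust stabilizability is undecidable for the class in Theorem 2. For $p\ge2142$, it is undecidable even among plants with a controllable linearization.*

**Proof. Sufficiency.** Take $S$ from (14) and $K>\gamma$. Put $Q=\frac{\partial T}{\partial y_1}(0)T(0)^{-1}$. By homogeneity, we can choose $L$ so that
$$LV_1(\alpha)+\nabla V_1(\alpha)^TQ\alpha>0\quad\text{for all }\alpha\ne0.\tag{19}$$
Consider a solution as in (D). If $\hat y\ne0$, then (15) gives $S=0$.

If $\hat y=0$, then (15) gives $\alpha_2=0$, and so $\alpha(t+\pi)=-\alpha(t)$. For $l\ge3$, the derivative $\partial S/\partial y_l$ is odd in $\alpha$, because $\nabla V_1$ is odd and $\partial\alpha/\partial y_l$ does not depend on $z$. Being constant along the solution, it vanishes. Hence
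$$K\|y\|\le\|\nabla_yS+Ky\|\le\gamma\|y\|,$$
which gives $y=0$ and $\nabla_yS=0$.

Now $\partial S/\partial y_1$ is the sum of the even function in (19) and an odd function of $\alpha$. Adding its values at $t$ and $t+\pi$ gives $\alpha=0$. Thus (D) holds and Lemma 5 applies.

**Necessity.** If the instance is solvable, the proof of Theorem 2 shows that the plant is freely excitable, and Lemma 6 applies.

The last assertion follows from Remark 1. ∎

## 5. EXAMPLE

The obstruction used above already occurs in small systems. Consider (3) with $p_1=p_2=1$, $z\in\mathbb C^2$ and
$$\dot z=(jI+y_1^2F_1+y_2^2F_2)z+y,\qquad F_1=\begin{bmatrix}-c&1\\-4&-c\end{bmatrix},\quad F_2=\begin{bmatrix}-c&4\\-1&-c\end{bmatrix},$$
where $c>0$. The linearization is controllable, weakly minimum phase and independent of $c$. For $y\ne0$, the matrix
$$P(y)=\|y\|^{-2}\operatorname{diag}(4y_1^2+y_2^2,\ y_1^2+4y_2^2)$$
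satisfies $I\le P\le4I$ and $A^*P+PA=-2c\|y\|^2P$. Thus, for every $c$, we have $\|e^{tA(y)}\|\le2$ for all $y$ and $t\ge0$, and $A(y)$ is Hurwitz for $y\ne0$.

First let $c=1/2$. Direct calculation gives
$$e^{\pi F_2/4}e^{\pi F_1/4}=-e^{-\pi/4}\operatorname{diag}(4,\tfrac14).$$
Its square $\Pi$ has the left eigenvector $e_1$ with eigenvalue $16e^{-\pi/2}>1$. The necessity proof of Theorem 2 applies with $T=I$, using excursions to $(a,0)$ and $(0,a)$ held for time $\pi/(4a^2)$. The plant is freely excitable. By Lemmas 2 and 6, it is neither NI equivalent nor $\gamma$-robustly stabilizable for any $\gamma>0$.

Now let $c=2$. Then $F_i+F_i^T\le-I$, so
$$S=e^{y_1}\|z+A(y)^{-1}y\|^2$$
satisfies $\nabla_zS^Tf\le-\|y\|^2S$. At $y=0$, the part of $\partial S/\partial y_1$ that is even in $z$ is $\|z\|^2$. Hence (D) follows as in Theorem 4. The feedback (4) makes this plant OSNI, and it is $\gamma$-robustly stabilizing whenever $K>\gamma$.

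## 6. CONCLUSION

For normal forms with internal dynamics (1), NI state feedback equivalence is decidable with one bilinear term and undecidable with two. Local robust stabilization against nonlinear OSNI uncertainties, in the sense of Definition 4, is decidable with one term when the linearization is controllable, and undecidable with two. In contrast with feedback passivation, therefore, linear zero dynamics do not lead to a general test. We have not minimized the dimension, and the undecidability proof does not cover the variant in which storage functions must be $C^2$ or smoother.
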